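\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\C}{\mathcal C}
\newcommand{\dd}{\mathbf d}
\newcommand{\HH}{\mathcal H}
\newcommand{\OO}{\mathcal O}
\newcommand{\KK}{\mathcal K}
\newcommand{\KL}{\mathcal{KL}}
\newcommand{\Ki}{\mathcal K_\infty}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title[Holding functions and sample stabilizability]{Holding functions and sample stabilizability for control systems with unbounded controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask when a feedback that blows up at the target can be held for a positive sampling time. Contrary to a theorem of Lai and Motta, some polynomial control-affine systems are globally asymptotically controllable to the origin and are not sample stabilizable. For locally Lipschitz dynamics and a compact target, with no growth condition in the control, we prove that sample stabilizability with uninterrupted holds is equivalent to the existence of a \emph{pair} of Lyapunov functions. Such pairs also characterize the notion of Lai and Motta, in which trajectories stop at the target, under an avoidance hypothesis that cannot be dropped. This hypothesis holds for real analytic systems with a point target, $m$ controls and at least $m+2$ states. If such a system is control-affine, with unconstrained controls and control vector fields independent at the target, it is sample stabilizable if and only if it is globally asymptotically controllable by controls that stay bounded near the target.
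\end{abstract}

\maketitle

\section{Introduction}
In this paper we study the sample-and-hold stabilization of a control system
\begin{equation}\label{E}
\dot x(t)=f(x(t),u(t)),\qquad x(t)\in\R^n,\quad u(t)\in U,
\end{equation}
to a nonempty compact target $\C\subset\R^n$. The control set $U\subseteq\R^m$ is nonempty and closed. Feedbacks $K:\R^n\setminus\C\to U$ are locally bounded, but may blow up at $\C$. Our question is for which systems the values of such a feedback can be \emph{held} between sampling times without destroying stability.

\medskip
When the controls stay bounded near the target, the theory is complete. Global asymptotic controllability (GAC) is equivalent to sample stabilizability \cite{CLSS} and to the existence of a control Lyapunov function \cite{S83}, which can be taken locally Lipschitz or semiconcave \cite{R00,KT04}. Lai and Motta \cite{LM20,LM} allowed the controls to blow up at the target. Their Converse Lyapunov Theorem \cite[Theorem 4.3]{LM} asserts that, under a growth hypothesis satisfied by all polynomial systems, the three properties remain equivalent to one another and to their counterparts for an impulsive extension of \eqref{E}.

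The part of that theorem concerning the sample stabilizability of \eqref{E} is not correct. We show in Section \ref{Sex} that the system
\begin{equation}\label{Heis}
\dot x_1=u_1,\qquad \dot x_2=u_2,\qquad \dot x_3=1+x_1u_2-x_2u_1,\qquad u\in\R^2,
\end{equation}
is GAC to the origin and has no sample stabilizing feedback. The reason is that the sampling time must be chosen independently of how close the state comes to $\C$. A very large control, computed very near $\C$, therefore acts for a fixed time and may throw the state far away. The other equivalences of \cite[Theorem 4.3]{LM} are not contradicted; see Remark \ref{Rrepair}.

\medskip
Our aim is to find the condition that replaces GAC. Two conventions must be distinguished. In \cite{LM} a sampling trajectory stops as soon as it touches $\C$, and we keep the name \emph{sample stabilizability} for the resulting notion. If instead every hold runs until the next sampling time, as in \cite{CLSS}, we speak of \emph{strict} sample stabilizability. Let $\varphi(\cdot,x,u)$ be the maximal solution from $x$ with constant control $u$. We use the following hypotheses, the first of which is assumed throughout.

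\medskip
\noindent{\bf (Hl)} \emph{The function $f:\R^n\times U\to\R^n$ is continuous, and is Lipschitz continuous in $x$ on every compact subset of $\R^n\times U$.}

\medskip
\noindent{\bf (Hs)} \emph{There is a dense subset $D$ of $\R^n\setminus\C$ such that, for all $x\in D$ and $u\in U$, the forward trajectory $\varphi(\cdot,x,u)$ does not meet $\C$ and lies in $D$ for a dense set of times in its interval of existence.}

\medskip
Our main result, Theorem \ref{Tmain}, says that \eqref{E} is strictly sample stabilizable if and only if there are a proper function $W(x)$, positive definite with respect to $\C$, and a second function $V(x,u)$ such that
\[
\inf_{\{u:\ V(x,u)<W(x)\}}\langle\nabla W(x),f(x,u)\rangle<0,\qquad
\langle\nabla_xV(x,u),f(x,u)\rangle\le1,
\]
in a nonsmooth sense, with $V$ bounded away from zero outside each neighborhood of $\C$. We call $V$ a \emph{holding function}: it selects the controls with which $W$ is allowed to decrease. Under {\bf (Hs)}, the same condition is equivalent to sample stabilizability in the sense of \cite{LM}.

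The proof rests on a description by holding functions of the controls that can be held (Lemma \ref{Lhold}) and on a converse Lyapunov theorem under open constraints on $(x,u)$ (Proposition \ref{Popen}). To verify {\bf (Hs)} we show that, for real analytic systems, sampling times can be chosen so as to avoid any set of positive codimension (Lemma \ref{Lavoid}). In particular, {\bf (Hs)} holds if $f$ is real analytic, $\C$ is a point and $n\ge m+2$.

\medskip
The criterion can be evaluated in two opposite situations. If every impulse drives the state out of the target, strict sample stabilizability is equivalent to GAC with controls \emph{bounded} near $\C$ (Theorem \ref{Trigid}). In that case unbounded feedbacks stabilize nothing new, although unbounded open loop controls do. For homogeneous systems of nonnegative degree, which include the example of \cite{LM}, GAC does imply strict sample stabilizability. This fails in every negative degree (Proposition \ref{Phom}). Without {\bf (Hs)} the two conventions can differ, and we then obtain only a sufficient condition for the one of \cite{LM}.

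\medskip
Some of the ideas have precedents. Bounds on the motion between samples appear as assumptions in \cite{NTS} and \cite{KK}. The constraint $V<W$ plays a role similar to that of Artstein's small control property \cite{Art}. Building Lyapunov functions and feedbacks from finitely many tubes around open loop trajectories goes back to \cite{AB,R00}, and a related covering argument is used in \cite[Theorem 2.5]{LM}. Sampled stabilization of homogeneous systems by scaling is due to Gr\"une \cite{Gr}. We know of no earlier counterexample to the equivalence in \cite{LM}, and of no other characterization of stabilizability by held unbounded feedbacks.

\medskip
Section \ref{S2} contains the definitions and the construction of holding functions. Section \ref{S3} treats open constraints and hypothesis {\bf (Hs)}. The converse Lyapunov theorem and its consequences are in Section \ref{S4}, and three examples are in Section \ref{Sex}.

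\subsection{Notations}
We write $\dd(x)$ for the distance from $x$ to $\C$, and set $\Omega:=\R^n\setminus\C$, $B_r:=\{\dd\le r\}$, and $a\wedge b:=\min\{a,b\}$. We fix some $\bar u\in U$. The class $\Ki$ consists of the increasing homeomorphisms of $[0,+\infty)$. A continuous function $\beta$ is in $\KL$ if $\beta(\cdot,t)\in\Ki$ for all $t\ge0$ and $\beta(s,\cdot)$ decreases strictly to $0$ for all $s>0$. The proximal and limiting subdifferentials are denoted by $\partial_P$ and $\partial_L$; see \cite{Vin}.

A \emph{Lyapunov candidate} is a continuous proper function $W:\R^n\to[0,+\infty)$ that vanishes exactly on $\C$ and is locally Lipschitz on $\Omega$. Given $W$, we denote by $\alpha_1,\alpha_2$ functions in $\Ki$ with $\alpha_1\circ\dd\le W\le\alpha_2\circ\dd$.

\section{Sample stabilizability and holdable controls}\label{S2}

\subsection{Controllability and two concepts of sample stabilizability}
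A pair $(x,u)$ is \emph{admissible} if, for some $T\le+\infty$, we have $u\in L^\infty_{loc}([0,T),U)$, the curve $x:[0,T)\to\Omega$ solves \eqref{E}, and $\dd(x(t))\to0$ as $t\to T^-$ when $T$ is finite. In that case we set $\dd(x(t)):=0$ for $t\ge T$.

\begin{definition}[GAC]
Let $\HH\subseteq\R^n\times U$. System \eqref{E} is \emph{GAC with controls in $\HH$} if there is $\beta\in\KL$ such that every $z\in\Omega$ is the initial point of an admissible pair with $(x(t),u(t))\in\HH$ for a.e.\ $t<T$ and $\dd(x(t))\le\beta(\dd(z),t)$ for all $t\ge0$. If $\HH=\R^n\times U$, we say \emph{GAC}. If $\HH=\{|u|\le\sigma(\dd(x))\}$ for a nondecreasing $\sigma:[0,+\infty)\to(0,+\infty)$, we say \emph{GAC with bounded controls}.
\end{definition}

Let $\varphi^{\C}(\cdot,x,u)$ be the trajectory $\varphi(\cdot,x,u)$ frozen at the first time it meets $\C$. A \emph{partition} is a sequence $0=t_0<t_1<\cdots$ tending to $+\infty$, and its diameter is $\sup_k(t_{k+1}-t_k)$. Given a partition and a locally bounded $K:\Omega\to U$, the \emph{uninterrupted sampling trajectory} from $z\in\Omega$ is defined by $x(0)=z$ and
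\[
x(t)=\varphi\big(t-t_k,x(t_k),K(x(t_k))\big),\qquad t\in[t_k,t_{k+1}],
\]
as long as $x(t_k)\in\Omega$. It is constant after the first $t_k$ with $x(t_k)\in\C$. The \emph{stopped sampling trajectory} is defined in the same way, with $\varphi^\C$ in place of $\varphi$.

\begin{definition}[Sample stabilizability]\label{Dsample}
A locally bounded $K:\Omega\to U$ is \emph{sample stabilizing} if there is $\beta\in\KL$ with the following property. For all $0<r<R$ there is $\delta(R,r)>0$ such that every stopped sampling trajectory, with $\dd(z)\le R$ and partition of diameter at most $\delta(R,r)$, is defined on $[0,+\infty)$ and satisfies
\begin{equation}\label{est}
\dd(x(t))\le\max\{\beta(\dd(z),t),r\}\qquad\forall t\ge0.
\end{equation}
The feedback is \emph{strictly sample stabilizing} if the same holds for the uninterrupted trajectories. The system is \emph{(strictly) sample stabilizable} if it admits such a feedback.
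\end{definition}

The first notion is \cite[Definition 2.7]{LM}. The second implies the first, because the two trajectories agree until they meet $\C$.

\subsection{Holding functions}

\begin{definition}[Holdable set]
A set $\HH\subseteq\R^n\times U$ is \emph{holdable} if for every $r>0$ there is $\delta>0$ such that
\begin{equation}\label{hold}
(x,u)\in\HH,\ \ \dd(x)\le\delta\quad\Longrightarrow\quad\varphi(t,x,u)\in B_r\ \ \forall t\in[0,\delta].
\end{equation}
It is \emph{holdable until arrival} if this is true with $\varphi^\C$ in place of $\varphi$.
\end{definition}

A finite union of holdable sets is holdable. So is any set whose controls are bounded for $x$ near $\C$.

\begin{definition}[Holding function]
A continuous function $V:\R^n\times U\to[0,+\infty)$ is a \emph{holding function} if $V(\cdot,u)$ is locally Lipschitz for each $u$ and
\begin{itemize}
\item[(V1)] $V(x,u)\ge\alpha(\dd(x))$ for a nondecreasing $\alpha$ that is positive on $(0,+\infty)$;
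\item[(V2)] for each $u\in U$, $\langle\nabla_xV(x,u),f(x,u)\rangle\le1$ for a.e.\ $x\in\R^n$.
\end{itemize}
\end{definition}

\begin{lemma}\label{Lhold}
A set $\HH$ is holdable if and only if there are a holding function $V$ and $\kappa\in\Ki$ such that $V(x,u)\le\kappa(\dd(x))$ on $\HH$.
\end{lemma}

\begin{proof}
Let $V$ and $\kappa$ be given. By mollification in $x$, (V2) yields $V(\varphi(t,x,u),u)\le V(x,u)+t$. Hence $\alpha(\dd(\varphi(t,x,u)))\le\kappa(\dd(x))+t$ on $\HH$, and \eqref{hold} holds whenever $\kappa(\delta)+\delta<\alpha(r)$.

Conversely, let $\HH$ be holdable. Let $\delta(r)$ be half the supremum of the numbers $\delta\le r$ that satisfy \eqref{hold}. Then $\delta(\cdot)$ is positive and nondecreasing. The function
\[
\alpha(s):=\int_0^{s\wedge1}\delta(\tau/2)\,d\tau
\]
is Lipschitz, is bounded by $1$, and satisfies $\alpha(s)\le\delta(s/2)$ for $s>0$. Let $\psi(t,x,u)$ be the flow of $\chi f(\cdot,u)$, where $\chi$ is smooth, compactly supported and equal to $1$ on $B_1$. Define
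\[
V(x,u):=\sup_{t\ge0}\big\{\alpha(\dd(\psi(t,x,u)))-t\big\}.
\]
Only times $t\le1$ matter, so $V$ is continuous, and Lipschitz in $x$. Clearly $\alpha(\dd(x))\le V(x,u)\le\alpha(1)$. The inequality $V(\psi(h,x,u),u)\le V(x,u)+h$ gives (V2) where $\dd(x)<1$. Where $\dd(x)\ge1$, the function $V(\cdot,u)$ attains its maximum, so its gradient vanishes if it exists. Thus $V$ is a holding function.

Now let $(x,u)\in\HH$ with $\dd(x)\le\delta(r)$. Fix $t\ge0$ and set $s:=\dd(\psi(t,x,u))\wedge1$. If $s>2r$, then $\dd(x)\le\delta(s/2)$, so $\psi=\varphi$ stays in $B_{s/2}$ up to time $\delta(s/2)$. Hence $t>\delta(s/2)\ge\alpha(s)$. It follows that $V(x,u)\le\alpha(2r)$. So $V$ is bounded and tends to zero uniformly on $\HH$ as $\dd(x)\to0$, which gives $\kappa$.
\end{proof}

\section{Open constraints and thin sets}\label{S3}

\subsection{Lyapunov functions under an open constraint}
In this subsection $\OO$ is a relatively open subset of $\Omega\times U$. An \emph{$\OO$-path} is a solution of \eqref{E} on a compact interval such that $(x(t),u(t))$ lies, for a.e.\ $t$, in a fixed compact subset of $\OO$. We say that $\OO$ \emph{steers to $\C$} if there is $\Gamma\in\Ki$ such that, for all $z\in\Omega$ and $r>0$, some $\OO$-path from $z$ stays in $B_{\Gamma(\dd(z))}$ and ends in $B_r$.

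\begin{proposition}\label{Popen}
The set $\OO$ steers to $\C$ if and only if there is a Lyapunov candidate $W$ such that
\begin{equation}\label{decO}
\inf_{\{u:\ (x,u)\in\OO\}}\langle p,f(x,u)\rangle<0\qquad\forall x\in\Omega,\ \forall p\in\partial_LW(x).
\end{equation}
In this case $W$ can be chosen locally semiconcave on $\Omega$, together with a locally bounded feedback $K$ and a Lipschitz function $\gamma$ satisfying $0<\gamma(a)\le a$ for $a>0$, so that the following holds. Let $b(a,\cdot)$ solve $\dot b=-\gamma(b)$, $b(a,0)=a$. For each compact $\KK\subset\Omega$ there is $\tau(\KK)>0$ such that, for $x\in\KK$ and $0\le t\le\tau(\KK)$,
\begin{equation}\label{step}
W(\varphi(t,x,K(x)))\le b(W(x),t),\qquad\big(\varphi(t,x,K(x)),K(x)\big)\in\OO.
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1.} (From $W$ to paths) Assume \eqref{decO} and fix $z\in\Omega$. Let $\mathcal R$ be the closure of the set of endpoints of the $\OO$-paths from $z$ that stay in $\{W<2W(z)\}$, including $z$ itself. It suffices to show that the compact set $\mathcal R$ meets $\C$, for then we can take $\Gamma=\alpha_1^{-1}\circ(2\alpha_2)$.

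Suppose $\mathcal R\subset\Omega$, and let $(x_\varepsilon,y_\varepsilon)$ minimize $W(y)+|x-y|^2/(2\varepsilon)$ over $\mathcal R\times\R^n$. The minimum is at most $W(z)$. So, along a sequence $\varepsilon\to0$, both points tend to some $\bar x\in\mathcal R$ with $W(\bar x)\le W(z)$. The vectors $p_\varepsilon:=(x_\varepsilon-y_\varepsilon)/\varepsilon$ belong to $\partial_PW(y_\varepsilon)$ and are therefore bounded. We may assume that they converge to some $p\in\partial_LW(\bar x)$.

Choose $u$ with $(\bar x,u)\in\OO$ and $\langle p,f(\bar x,u)\rangle<0$. For small $\varepsilon$,
\[
(x_\varepsilon,u)\in\OO,\qquad W(x_\varepsilon)<2W(z),\qquad\langle p_\varepsilon,f(x_\varepsilon,u)\rangle<0.
\]
By the first two relations, paths ending near $x_\varepsilon$ can be prolonged with the control $u$ for a fixed time. Hence $\varphi(t,x_\varepsilon,u)\in\mathcal R$ for small $t>0$. By the third, this point is closer to $y_\varepsilon$ than $x_\varepsilon$ is, which contradicts minimality.

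\medskip
\emph{Step 2.} (Construction of $W$) Assume that $\OO$ steers to $\C$. For $i\in\Z$, let $r_i:=2^{-i}$ and $A_i:=\{r_{i+1}\le\dd\le r_i\}$. For each $i$ and $z\in A_i$ we make the following choices, omitting their dependence on $(i,z)$.

Take an $\OO$-path $(x,u)$ on $[0,T]$ from $z$ that stays in $B_{\Gamma(r_i)}$ and has $\dd(x(T))=r_{i+2}$. Let $Q\subset\OO$ be a compact set containing $(x(t),u(t))$ for a.e.\ $t$. Choose $\eta\in(0,r_{i+2}]$ such that
\[
Q_\eta:=\{(y,v):\ |y-y'|\le\eta\text{ for some }(y',v)\in Q\}\subset\OO,
\]
and let $L$ be a Lipschitz constant of $f$ in the state variable on $Q_\eta$. For $t\in[0,T]$ set
\[
q_{i,z,t}(y):=r_i\Big(3-\frac tT\Big)+Ne^{-2Lt}|y-x(t)|^2.
\]
Since $\dd(y)\le\Gamma(r_i)+|y-x(t)|$, we can take $N$ so large that $q_{i,z,t}(y)>8\dd(y)$ whenever $|y-x(t)|\ge\eta$.

The open sets $\{q_{i,z,0}<4r_i\}$, $z\in A_i$, cover $A_i$. Choose a finite subcover, indexed by $Z_i\subset A_i$. Set $W:=0$ on $\C$ and
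\[
W(y):=\inf\{q_{i,z,t}(y):\ i\in\Z,\ z\in Z_i,\ t\in[0,T]\},\qquad y\in\Omega.
\]
Then
\begin{equation}\label{Wup}
W<4r_i\le8\dd\qquad\text{on }A_i.
\end{equation}
Any triple with $q_{i,z,t}(y)\le8\dd(y)$ satisfies
\begin{equation}\label{active}
|y-x(t)|<\eta,\qquad r_i\le4\dd(y),\qquad\dd(y)\le\Gamma(r_i)+r_i.
\end{equation}
Hence only finitely many pairs $(i,z)$ matter on a compact subset of $\Omega$. There $W$ is the minimum of a compact family of quadratic polynomials, so it is locally semiconcave. Moreover $2(\Gamma+\mathrm{id})^{-1}\circ\dd\le W\le8\dd$. Thus $W$ is a Lyapunov candidate.

\medskip
\emph{Step 3.} (Decrease condition) Let $q=q_{i,z,t}$ attain the minimum at $y\in\Omega$, and put $p:=\nabla q(y)=2Ne^{-2Lt}(y-x(t))$. If $t=T$, then \eqref{active} gives $\dd(y)<r_{i+1}$, and \eqref{Wup} gives $W(y)<2r_i\le q(y)$. Hence $t<T$.

The Lipschitz function $s\mapsto q_{i,z,s}(y)$ is minimal at $t$. So there are times $s_j\downarrow t$ at which \eqref{E} holds, $(x(s_j),u(s_j))\in Q$, and this function has a nonnegative derivative. Along a subsequence $u(s_j)\to v$, where $(x(t),v)\in Q$ and
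\[
-\frac{r_i}{T}-2LNe^{-2Lt}|y-x(t)|^2-\langle p,f(x(t),v)\rangle\ge0.
\]
By \eqref{active} and the choice of $L$, it follows that
\begin{equation}\label{desc}
(y,v)\in Q_\eta,\qquad\langle p,f(y,v)\rangle\le-r_i/T.
\end{equation}
A proximal subgradient of $W$ at $y$ equals the gradient of any $q$ that attains the minimum at $y$. By compactness, every limiting subgradient is the gradient of some such $q$. This proves \eqref{decO}.

\medskip
\emph{Step 4.} (The feedback) For each $y\in\Omega$ select one minimizing $q$, and set $K(y):=v$ and $c(y):=r_i/T$. As $y$ ranges over a compact $\KK\subset\Omega$, the pairs $(y,K(y))$ stay in a compact subset of $\OO$, and $c(y)$ is bounded away from zero. Since $W\le q$ on $\Omega$ and $W(y)=q(y)$, \eqref{desc} gives
\[
W(\varphi(s,y,K(y)))\le W(y)-c(y)s+O(s^2),
\]
uniformly in $y\in\KK$. The function
\[
\gamma(a):=a\wedge\inf_{y\in\Omega}\{c(y)/2+|a-W(y)|\}
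\]
is Lipschitz, is positive for $a>0$, and satisfies $2\gamma(W(y))\le c(y)$. As $b(a,s)=a-\gamma(a)s+O(s^2)$ locally uniformly in $a$, we obtain \eqref{step}.
\end{proof}

\begin{proposition}\label{Pfeed}
Suppose that $\OO$ steers to $\C$, and let $K$ be as in Proposition \ref{Popen}.
\begin{itemize}
\item[\rm(a)] System \eqref{E} is GAC with controls in $\OO$.
\item[\rm(b)] If $\OO$ is holdable, then $K$ is strictly sample stabilizing. If $\OO$ is holdable until arrival, then $K$ is sample stabilizing.
\end{itemize}
\end{proposition}

\begin{proof}
Set $\beta(s,t):=\alpha_1^{-1}(b(\alpha_2(s),t))$. Then $\beta\in\KL$.

(a) Sample $K$ with the state-dependent steps $t_{k+1}-t_k:=\tau(A_i)$, where $x(t_k)\in A_i$. By \eqref{step}, the pair stays in $\OO$ and $W(x(t))\le b(W(x(t_k)),t-t_k)$ for $t\ge t_k$. Suppose $(t_k)$ is bounded. Then the steps tend to zero, so the bounded sequence $(x(t_k))$ leaves every compact subset of $\Omega$. Hence $W(x(t))\to0$ as $t\to\sup_kt_k$. In either case the pair is admissible and $\dd(x(t))\le\beta(\dd(z),t)$.

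(b) Fix $0<r<R$ and put $a:=\alpha_1(r)$. Let $\delta_1$ satisfy \eqref{hold} for the radius $\alpha_2^{-1}(a)$, and let
\[
\delta:=\delta_1\wedge\tau\big(\{\dd\ge\delta_1,\ W\le\alpha_2(R)\}\big).
\]
For $x\in\Omega$ with $W(x)\le\alpha_2(R)$, and for $t\le\delta$, we have
\begin{equation}\label{onestep}
W(\varphi(t,x,K(x)))\le\max\{b(W(x),t),a\}.
\end{equation}
This follows from \eqref{hold} if $\dd(x)\le\delta_1$, and from \eqref{step} otherwise. Since $a\le\alpha_2(R)$, induction over the sampling intervals gives $W(x(t))\le\max\{b(W(z),t),a\}$, and hence \eqref{est}. For the second claim, replace $\varphi$ by $\varphi^\C$.
\end{proof}

\begin{remark}\label{Rrepair}
Take $\OO=\Omega\times U$. The two propositions then show, for compact targets, that a control Lyapunov function implies GAC. In \cite{LM} this implication passes through sample stabilizability.

They also show that every GAC system can be stabilized by \emph{pulses}. When $x(t_k)\in A_i$, apply $K(x(t_k))$ for the time $\tau(A_i)\wedge(t_{k+1}-t_k)$, and apply $\bar u$ for the rest of the interval. The pulse does not raise $W$ above its initial value, and $\R^n\times\{\bar u\}$ is holdable. So the analogue of \eqref{onestep} holds for small $\delta_1$ and $\delta$, and \eqref{est} follows.
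\end{remark}

\subsection{Sampling times that avoid a thin set}
A stopped trajectory may use a control that cannot be held, provided this control leads exactly to the target. That is possible only from the set
\[
S:=\{x\in\Omega:\ \varphi(t,x,u)\in\C\text{ for some }t>0,\ u\in U\}.
\]
Even if $S$ is small, a discontinuous feedback could aim at $S$, or at the points from which one can aim at $S$, and so on. We show that for analytic systems the partition can defeat all such attempts. Call a subset of $\R^n$ \emph{thin} if it is contained in a countable union of real analytic submanifolds of positive codimension. Thin sets have measure zero.

\begin{lemma}\label{Lavoid}
Let $f:\R^n\times\R^m\to\R^n$ be real analytic. Every thin set $E$ is contained in a thin set $E^*$ such that, for all $x\notin E^*$ and $u\in\R^m$, the set $\{t:\ \varphi(t,x,u)\in E^*\}$ is at most countable.
\end{lemma}

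\begin{proof}
\emph{Step 1.} (Two standard facts) Let $h\not\equiv0$ be analytic on a connected coordinate domain. Its zero set is covered by the countably many hypersurfaces $\{\partial^\mu h=0,\ \nabla\partial^\mu h\ne0\}$, where $\mu$ is a multi-index. Induction on the dimension then gives:
\begin{itemize}
\item[(F1)] the common zero set of a family of analytic functions on an analytic manifold is a countable union of connected analytic submanifolds;
\item[(F2)] an analytic map from an analytic manifold to $\R^n$, of rank less than $n$ everywhere, has thin image.
\end{itemize}
For (F2), work in a connected chart and choose a minor of maximal order that does not vanish identically. Apply the constant rank theorem off its zero set, and the inductive hypothesis on the hypersurfaces that cover this zero set.

\medskip
\emph{Step 2.} (One hypersurface) Let $M=\{x\in G:\ h(x)=0\}$, with $G$ open, $h$ analytic and $\nabla h\ne0$. Let $Y$ be the set of $(y,u)\in G\times\R^m$ such that $t\mapsto h(\varphi(t,y,u))$ vanishes at $t=0$ with all its derivatives. By (F1), $Y$ is a countable union of connected analytic manifolds $Y_j$.

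The domain of $\varphi$ in $\R\times Y_j$ is open and connected. Near any point $(0,y,u)$ of it, $\varphi$ takes values in $M$, and so has rank less than $n$. By analytic continuation, the rank is less than $n$ on the whole domain. By (F2), the set
\[
M':=\{\varphi(t,y,u):\ (y,u)\in Y,\ t\text{ in the maximal interval of existence}\}
\]
is thin.

Let $x\notin M'$ and $u\in\R^m$. The function $t\mapsto h(\varphi(t,x,u))$ is analytic on the open set where it is defined. If it had a non-isolated zero $t_0$, then $(\varphi(t_0,x,u),u)\in Y$, and so $x\in M'$. Hence $\varphi(t,x,u)\in M$ for at most countably many $t$.

\medskip
\emph{Step 3.} (Iteration) Any thin set $E$ is covered by countably many hypersurfaces $M$ as above. Let $E'$ be the union of $E$ and of the corresponding sets $M'$. Then $E'$ is thin, and constant-control trajectories starting outside $E'$ lie in $E$ at most countably many times. Set $E_0:=E$, $E_{k+1}:=E_k'$, and $E^*:=\bigcup_kE_k$.
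\end{proof}

\begin{proposition}\label{PHs}
Hypothesis {\bf (Hs)} holds in each of the following cases:
\begin{itemize}
\item[\rm(a)] $S=\emptyset$, for instance if $\C=\{0\}$ and $f(0,u)=0$ for all $u\in U$;
\item[\rm(b)] $f$ extends to a real analytic map on $\R^n\times\R^m$, and $S$ is thin;
\item[\rm(c)] $f$ extends as in {\rm(b)}, and $\C$ is an analytic submanifold without boundary of dimension at most $n-m-2$, for instance a point with $n\ge m+2$.
\end{itemize}
\end{proposition}

\begin{proof}
Take $D=\Omega$ in case (a) and $D=\Omega\setminus S^*$ in case (b). In case (c), $S$ lies in the image of the map $(t,y,u)\mapsto\varphi(-t,y,u)$, defined on an open subset of $\R\times\C\times\R^m$. This domain has dimension less than $n$, so $S$ is thin by (F2).
\end{proof}

\section{A converse Lyapunov theorem}\label{S4}

\subsection{Main result}

\begin{definition}[Control Lyapunov pair]
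A Lyapunov candidate $W$ and a holding function $V$ form a \emph{control Lyapunov pair} if
\[
\inf_{\{u\in U:\ V(x,u)<W(x)\}}\langle p,f(x,u)\rangle<0\qquad\forall x\in\Omega,\ \forall p\in\partial_LW(x).
\]
\end{definition}

\begin{theorem}[Converse Lyapunov Theorem]\label{Tmain}
Assume {\bf (Hl)} and let $\C$ be compact. The following are equivalent:
\begin{itemize}
\item[\rm(i)] system \eqref{E} is strictly sample stabilizable;
\item[\rm(ii)] system \eqref{E} is GAC with controls in some holdable set;
\item[\rm(iii)] there is a control Lyapunov pair;
\item[\rm(iv)] there is a control Lyapunov pair with $W$ locally semiconcave on $\Omega$ and $V(\cdot,\bar u)=0$ on $\C$.
\end{itemize}
They imply that
\begin{itemize}
\item[\rm(v)] system \eqref{E} is sample stabilizable.
\end{itemize}
If {\bf (Hs)} holds, all five properties are equivalent.
\end{theorem}

\begin{proof}
We already know that (i) implies (v). We compare each property with
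\[
(*)\qquad\text{some relatively open holdable set }\OO\subseteq\Omega\times U\text{ steers to }\C.
\]

$(*)\Longrightarrow{\rm(i)},{\rm(ii)}$. This is Proposition \ref{Pfeed}.

\medskip
$(*)\Longrightarrow{\rm(iv)}$. Lemma \ref{Lhold}, applied to $\OO\cup(\C\times\{\bar u\})$, gives $V$ and $\kappa$. Proposition \ref{Popen} gives a locally semiconcave $W$ satisfying \eqref{decO}. Choose $\theta\in\Ki$, smooth with $\theta'>0$ on $(0,+\infty)$, such that $\theta\circ\alpha_1>\kappa$ there. Then $\theta\circ W$ is locally semiconcave on $\Omega$ and still satisfies \eqref{decO}. Since $V<\theta\circ W$ on $\OO$, the pair $(\theta\circ W,V)$ is as required.

\medskip
${\rm(iv)}\Longrightarrow{\rm(iii)}\Longrightarrow(*)$. The first implication is trivial. For the second, the set $\OO:=\{(x,u)\in\Omega\times U:\ V(x,u)<W(x)\}$ is relatively open. It is holdable by Lemma \ref{Lhold}, and it steers to $\C$ by Proposition \ref{Popen}.

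\medskip
${\rm(ii)}\Longrightarrow(*)$. Let $V$ and $\kappa$ correspond to the holdable set $\HH$ in (ii), and put
\begin{equation}\label{Odef}
\OO:=\{(x,u)\in\Omega\times U:\ V(x,u)<2\kappa(\dd(x))\}.
\end{equation}
This set is relatively open and holdable. On a compact subinterval of $[0,T)$, an admissible pair with values in $\HH$ lies a.e.\ in a compact subset of $(\Omega\times U)\cap\{V\le\kappa\circ\dd\}$. It is therefore an $\OO$-path. So $\OO$ steers to $\C$, with $\Gamma=\beta(\cdot,0)$.

\medskip
It remains to deduce $(*)$ from (i), and from (v) together with {\bf (Hs)}. We treat both cases at once, setting $D:=\Omega$ in the first. Let $K$, $\beta$ and $\delta(\cdot,\cdot)$ be as in Definition \ref{Dsample}. In either case, a hold that starts in $D$ is not interrupted.

\medskip
\emph{Step 1.} (The graph of $K$ over $D$ is holdable) Given $r\in(0,1)$, choose $\delta\le1\wedge\delta(1,r)$ with $\beta(\delta,0)\le r$. Apply \eqref{est} to the uniform partition of step $\delta$. We get $\varphi(t,x,K(x))\in B_r$ for $x\in D\cap B_\delta$ and $t\le\delta$. Hence $\HH:=\{(x,K(x)):\ x\in D\}$ is holdable. Let $V$ and $\kappa$ correspond to $\HH$, and define $\OO$ by \eqref{Odef}.

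\medskip
\emph{Step 2.} ($\OO$ steers to $\C$) Fix $z\in\Omega$ and $0<r<\dd(z)$. Put $R:=2\dd(z)$ and choose $T$ with $\beta(R,T)\le r$. For small $\varepsilon\le\delta(R,r)$, take $z'\in D$ with $|z'-z|\le\varepsilon$, so that $r<\dd(z')\le R$.

We build a sampling trajectory $x$ from $z'$ up to the first time $T'$ at which $\dd(x(T'))=r$. We choose the steps one at a time in $[\varepsilon/2,\varepsilon]$, so that $x(t_k)\in D$ for all $t_k<T'$. This is automatic in the first case. In the second, the arc from $x(t_k)\in D$ exists for the time $\varepsilon$, and {\bf (Hs)} provides $t_{k+1}$. Here we use that the times already chosen, followed by any step of length at most $\varepsilon$, extend to a partition of diameter at most $\varepsilon$. For the same reason \eqref{est} applies. It gives $T'\le T$ and
\[
x([0,T'])\subset\KK:=\{r\le\dd\le\beta(R,0)\}.
\]

Let $M:=\sup_\KK|K|$. The pairs $(x(t_k),K(x(t_k)))$ with $t_k<T'$ lie in
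\[
Q:=\{(y,u)\in\KK\times U:\ |u|\le M,\ V(y,u)\le\kappa(\dd(y))\}.
\]
This is a compact subset of $\OO$, and $Q$, $M$, $T$ do not depend on $\varepsilon$. Let $\tilde x$ be the solution from $z$ with the same control as $x$. By Gronwall's inequality, for small $\varepsilon$ it exists on $[0,T']$ and
\[
|\tilde x(t)-x(t)|+|x(t)-x(t_k)|\le c\,\varepsilon\qquad\forall t\in[t_k,t_{k+1}\wedge T'],
\]
with $c$ independent of $\varepsilon$. So, for small $\varepsilon$, $\tilde x$ is an $\OO$-path that ends in $B_{2r}$ and stays in $B_{\beta(R,0)+R}$. This proves $(*)$, with $\Gamma(s)=\beta(2s,0)+2s$.
\end{proof}

Without {\bf (Hs)}, the strict notion can still be expressed through the one of \cite{LM}, by adding a decoupled stable mode.

\begin{corollary}
Assume {\bf (Hl)}. System \eqref{E} has a control Lyapunov pair if and only if the system
\[
\dot x=f(x,u),\qquad\dot\xi=-\xi,\qquad(x,\xi)\in\R^n\times\R,
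\]
is sample stabilizable to $\C\times\{0\}$.
\end{corollary}

\begin{proof}
The enlarged system satisfies {\bf (Hs)} with $D=\{\xi\ne0\}$. If it is sample stabilizable, it therefore has a strictly sample stabilizing feedback $K$. Then $K(\cdot,0)$ strictly sample stabilizes \eqref{E}.

Conversely, let $(W,V)$ be as in (iv). Then $\widetilde W:=\max\{W,|\xi|\}$ is a Lyapunov candidate and $\widetilde V:=\max\{V,|\xi|/2\}$ is a holding function for the enlarged system. Where $W(x)>|\xi|$, the decrease condition is that of $(W,V)$. Where $W(x)<|\xi|$, every control decreases $\widetilde W$, and some control satisfies $V(x,u)\le W(x)$. Where $W(x)=|\xi|>0$, the max rule \cite{Vin} shows that limiting subgradients have the form $(\lambda p,(1-\lambda)\operatorname{sgn}\xi)$, with $\lambda\in[0,1]$ and $p\in\partial_LW(x)$. A control that works for $p$ works for this vector too.
\end{proof}

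\subsection{When unbounded feedbacks help}
Let $U$ be a closed cone and set $\overline{\mathbb U}:=\{(w_0,w)\in[0,+\infty)\times U:\ w_0+|w|=1\}$. We need the following part of hypothesis {\bf (Hg)}$^*$ of \cite{LM}.

\medskip
\noindent{\bf (Hg)} \emph{There are $\nu\in\Ki$ and a continuous $F:\R^n\times\overline{\mathbb U}\to\R^n$, locally Lipschitz in $x$ uniformly on $\overline{\mathbb U}$, such that for $u\ne0$}
\[
w_0f(x,u)=F\Big(x,w_0,(1-w_0)\frac{u}{|u|}\Big),\qquad\text{\emph{where} }w_0=\frac1{1+\nu(|u|)}.
\]

The impulses of \eqref{E} are the solutions of $y'=F(y,0,w)$ with $w\in U$, $|w|=1$.

\begin{theorem}\label{Trigid}
Assume {\bf (Hl)} and {\bf (Hg)}. Suppose that every impulse starting on $\partial\C$ lies outside $\C$ at some positive time. Then \eqref{E} is strictly sample stabilizable if and only if it is GAC with bounded controls. Under {\bf (Hs)}, the same is true of sample stabilizability.

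In particular, let $f=f_0+\sum_{j=1}^mu_jg_j$ be real analytic, with $U=\R^m$, $\C=\{0\}$, $n\ge m+2$, and $g_1(0),\dots,g_m(0)$ linearly independent. Then \eqref{E} is sample stabilizable if and only if it is GAC with bounded controls.
\end{theorem}

\begin{proof}
GAC with bounded controls implies (ii) of Theorem \ref{Tmain}. Conversely, assume (i) and let $\OO$ be as in $(*)$. We claim that the controls in $\OO$ are bounded near $\C$.

Otherwise there are $(x_j,u_j)\in\OO$ with $x_j\to\bar x\in\partial\C$, $|u_j|\to+\infty$ and $u_j/|u_j|\to w$. Let $y$ be the corresponding impulse from $\bar x$, and choose $s>0$ with $y(s)\notin\C$. By {\bf (Hg)} and continuous dependence,
\[
\varphi\Big(\frac{s}{1+\nu(|u_j|)},x_j,u_j\Big)\longrightarrow y(s).
\]
These times tend to zero, which contradicts \eqref{hold} for $r=\dd(y(s))/2$.

Let $K$ be the feedback of Proposition \ref{Popen}. By the claim, $\sigma(s):=1+\sup\{|K(y)|:\ 0<\dd(y)\le2s+1\}$ is finite. In the proof of Proposition \ref{Pfeed}(a), we may shorten the steps so that $\dd(x(t))\ge\dd(x(t_k))/2$ on $[t_k,t_{k+1}]$. Then $|u(t)|\le\sigma(\dd(x(t)))$, as required.

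The statement under {\bf (Hs)} follows from Theorem \ref{Tmain}. In the control-affine case $F(0,0,w)=\sum_jw_jg_j(0)\ne0$, and {\bf (Hs)} holds by Proposition \ref{PHs}(c).
\end{proof}

We turn to a class where unbounded controls can be held. Let $\C=\{0\}$. For $\lambda>0$ let $\Lambda_\lambda:=\operatorname{diag}(\lambda^{a_i})$ on $\R^n$, with $a_i>0$, and $\Delta_\lambda:=\operatorname{diag}(\lambda^{c_j})$ on $\R^m$, with real $c_j$ of any sign. The system is \emph{homogeneous of degree $k\in\R$} if, for all $\lambda>0$,
\[
\Delta_\lambda U=U,\qquad f(\Lambda_\lambda x,\Delta_\lambda u)=\lambda^k\Lambda_\lambda f(x,u).
\]

\begin{proposition}\label{Phom}
Assume {\bf (Hl)} and let \eqref{E} be homogeneous of degree $k$. Suppose that each point can be steered into each neighborhood of the origin by some $L^\infty$ control. Then \eqref{E} is GAC. If $k\ge0$, it is strictly sample stabilizable. For every $k<0$, there is such a system that is not sample stabilizable.
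\end{proposition}

\begin{proof}
Let $\rho(x):=\sum_i|x_i|^{1/a_i}$ and
\[
\OO_M:=\{(x,u)\in\Omega\times U:\ |\Delta_{1/\rho(x)}u|<M\}.
\]
If $(x,u)(t)$ is an $\OO_M$-path, then so is $(\Lambda_\lambda x,\Delta_\lambda u)(\lambda^kt)$. Each point of $\{\rho=1\}$ can be steered into $\{\rho<1/2\}$ without meeting the origin, and the same control works for nearby points. By compactness, there are $M$ and $c$ such that each point of $\{\rho=1\}$ is joined to $\{\rho<1/2\}$ by an $\OO_M$-path in $\{\rho\le c\}$. Rescaling and concatenating these paths shows that $\OO_M$ steers to the origin. So \eqref{E} is GAC by Proposition \ref{Pfeed}(a).

Choose $t_*>0$ such that $\rho(\varphi(t,y,v))\le2$ whenever $\rho(y)=1$, $|v|\le M$ and $t\le t_*$. We have
\[
\varphi(t,\Lambda_\lambda y,\Delta_\lambda v)=\Lambda_\lambda\varphi(\lambda^kt,y,v).
\]
If $k\ge0$, it follows that $\rho(\varphi(t,x,u))\le2\rho(x)$ for $(x,u)\in\OO_M$, $\rho(x)\le1$ and $t\le t_*$. Hence $\OO_M$ is holdable, and Proposition \ref{Pfeed}(b) applies.

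Subsection \ref{Ex1} gives a counterexample of degree $-2$. Multiplying all the weights by a positive constant gives any negative degree.
\end{proof}

\begin{remark}
The example of \cite{LM} is $\dot x=x-x^3u$ with $u\ge0$. It is homogeneous of degree $0$, with $a_1=1$ and $c_1=-2$. A control Lyapunov pair is $W(x)=|x|$, $V(x,u)=(|x|\wedge1)/2$. Its impulses fix the origin, so Theorem \ref{Trigid} does not apply. This explains why an unbounded feedback succeeds there.
\end{remark}

\section{Examples}\label{Sex}
The three systems below are polynomial and control-affine, with $U=\R^m$. They satisfy the hypotheses of \cite[Theorem 4.3]{LM} with $\nu(r)=r$.

\subsection{GAC does not imply sample stabilizability}\label{Ex1}
Consider \eqref{Heis} with $\C=\{0\}$. It is homogeneous of degree $-2$, with state weights $(1,1,2)$ and control weights $(-1,-1)$. From any point we can first bring $(x_1,x_2)$ to $(0,0)$. A closed planar loop of signed area $A$, traversed in unit time, then changes $x_3$ by $1+2A$. So every point can be steered to the origin, and the system is GAC by the first assertion of Proposition \ref{Phom}.

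Suppose that $K$ is sample stabilizing. Let $\delta:=\delta(1,1/2)$, and choose $\eta\in(0,1)$ with $\beta(\eta,0)\le1/2$. Let $|z|\le\eta$, $z_3>0$ and $u=K(z)$. Along $\varphi(\cdot,z,u)$,
\[
(x_1,x_2)(t)=(z_1,z_2)+tu,\qquad\dot x_3=1+z_1u_2-z_2u_1.
\]
If this trajectory met the origin, then $(z_1,z_2)$ would be a multiple of $u$ and $\dot x_3=1$, which is impossible since $z_3>0$. So the hold is not interrupted. By \eqref{est}, $|(z_1,z_2)+\delta u|\le1/2$, and hence
\[
|K(z)|\le M:=2/\delta\qquad\text{whenever }|z|\le\eta,\ z_3>0.
\]

Choose $\varepsilon\le\eta$ with $\varepsilon M\le1/2$, and $s\in(0,1)$ with $\beta(s,0)\le\varepsilon$. For a partition of diameter at most $\delta(1,\varepsilon)$, the sampling trajectory from $(0,0,s)$ satisfies $|x(t)|\le\varepsilon$ for all $t$. By induction on $k$, we have $x_3(t_k)>0$ and $\dot x_3\ge1-\varepsilon M\ge1/2$ on $[t_k,t_{k+1}]$. Thus $x_3(t)\to+\infty$, a contradiction.

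This disproves the implication (i)$\Rightarrow$(v) of \cite[Theorem 4.3]{LM}. The step that fails is (iv)$\Rightarrow$(v), for which \cite{LM} quotes \cite[Theorem 4.6]{LM20}. The transfer of feedbacks from the rescaled to the original system in \cite[Proposition 4.4]{LM} fails too. Indeed, a hold of length $\delta$ has length $\delta(1+\nu(|K(x)|))$ in rescaled time, and this is not uniformly small.

\subsection{A single input and an equilibrium at the target}
In \eqref{Heis} the origin is not an equilibrium for any control. This is not the cause of the failure. Let $\C=\{0\}$ and consider
\begin{equation}\label{ex2}
\dot x_1=u,\qquad\dot x_2=x_1,\qquad\dot x_3=x_2^2-x_1^6,\qquad u\in\R.
\end{equation}
Competitions of this kind between two terms are classical in local controllability; see \cite{Kaw,BM}.

The system is homogeneous of degree $-2$, with state weights $(1,3,8)$ and control weight $-1$. We can bring $(x_1,x_2)$ to $(0,0)$ and then prescribe $x_2=A\chi(t)$, with $0\ne\chi\in C_c^\infty(0,1)$. This changes $x_3$ by
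\[
A^2\int_0^1\chi^2\,dt-A^6\int_0^1\dot\chi^6\,dt,
\]
which takes every value in $(-\infty,c]$ for some $c>0$. Repeating the loop, we can steer every point to the origin. So \eqref{ex2} is GAC by Proposition \ref{Phom}.

On the other hand, $\Phi(x):=x_3+2x_1^5x_2$ satisfies
\[
\dot\Phi=x_2^2+x_1^6+10x_1^4x_2u\ge(1-5|x_1u|)(x_2^2+x_1^6).
\]
Suppose the system were GAC with bounded controls. For small $s>0$, the corresponding trajectory from $(0,0,s)$ would satisfy $5|x_1u|\le1$ a.e. Then $\Phi\ge s$ along it, so it could not tend to the origin. Since $n=m+2$, Theorem \ref{Trigid} shows that \eqref{ex2} is not sample stabilizable.

\subsection{Hypothesis (Hs) cannot be dropped}
Let $\C:=\{0\}\times[-2,2]$ and consider
\begin{equation}\label{ex3}
\dot x_1=1+x_2^2u,\qquad\dot x_2=1-x_2,\qquad u\in\R.
\end{equation}
The strip $\{|x_2|<2\}$ is forward invariant, and $\dd(x)=|x_1|$ on it. The open set
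\[
\OO:=\{(x,u):\ x\in\Omega,\ |u|<1\}\cup\{(x,u):\ x_1>0,\ |x_2|<2,\ u<0\}
\]
is holdable until arrival, since from its second part we have $0\le x_1(t)\le x_1(0)+t$ until $\C$ is reached.

The set $\OO$ also steers to $\C$. From outside the strip, the control $u=-1/x_2^2$ keeps $x_1$ constant and leads to $\C$ or into the strip, without increasing $\dd$. Inside the strip, use $u=0$ if $x_1<0$. If $x_1>0$, a sufficiently negative constant control reaches $\C$ within the time $x_1(0)$, so $\dd$ at most doubles. By Proposition \ref{Pfeed}(b), system \eqref{ex3} is sample stabilizable.

Now let $\HH$ be holdable, and let $\delta\le1$ satisfy \eqref{hold} for $r=1$. With a constant control,
\[
x_1(\delta)=x_1(0)+\delta+u\int_0^\delta x_2(t)^2\,dt,
\]
and the integral is bounded away from zero for $|x(0)|\le\delta$. Hence there is $M$ such that $|u|\le M$ for all $(x,u)\in\HH$ with $|x|\le\delta$. Choose $\varepsilon\le\delta$ with $M\varepsilon^2\le1/2$. In the ball $\{|x|\le\varepsilon\}$, trajectories with controls in $\HH$ satisfy $\dot x_1\ge1/2$ and $|\dot x_2|\le2$. Starting from $(s,0)$ with $0<s<\varepsilon$, they leave this ball at a point where $\dd=x_1\ge\varepsilon/5$, however small $s$ is. So property (ii) of Theorem \ref{Tmain} fails, although (v) holds.

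\end{document}
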